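# One Stored State Suffices for Runtime Verification of LTL in Finite Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a monitor that observes the states of one run of an unknown finite Markov chain and knows a lower bound $p$ on its transition probabilities. It can predict with ever-growing confidence whether the run satisfies a formula of Linear Temporal Logic (LTL). Existing monitors of this kind store the whole bottom strongly connected component (BSCC) that the run enters. We ask how many states must be stored, and show that one state and a few counters suffice, even if confidence $1/\delta$ has to guarantee error probability at most $\delta$. Suppose the run enters, at time $t_0$, a BSCC with $n$ states and hitting time $H$. Our deterministic monitor then reaches confidence $1/\delta\ge2$ after $O(t_0)+\tilde O(nHp^{-1}\log(1/\delta))$ expected steps. With $k$ stored states and randomization, the factor $n$ drops to $1+n/k$. This trade-off is optimal in the worst case, up to polylogarithmic factors. We prove this for monitors that compare states for equality (when $p\le1/2$ and $k\le n$), and for arbitrary monitors with bounded memory (when $p\le1/4$ is fixed).

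## 1 Introduction

A runtime monitor reads an execution of a system and reports on whether it satisfies a specification. The classical LTL monitors of Bauer, Leucker and Schallhart [2] commit to an answer only when the observed prefix decides the formula. For a liveness property like $\mathbf{GF}P$ this never happens. Esparza and Fischer [9] showed that more can be said when the system is an unknown finite Markov chain. Their monitor emits a verdict and a confidence score. Almost surely, the verdict is eventually correct and the score tends to infinity.

The price is memory. The score depends on the least visited state of the bottom component of the observed graph. Esparza and Fischer give a memory-saving variant that forgets old components, but it still keeps every state of the BSCC in which the run ends up. So the monitor can be as large as the state space of the system.

How many states does a monitor have to remember in order to become confident? A first attempt is to store one state and count its returns. This fails, because a state can return quickly, exponentially many times, although the run will almost surely leave it for good. We show that one stored state is nevertheless enough, provided it is replaced in the right way.

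**Our setting.** As in [9], the monitor reads one run of the product of the chain with a deterministic Rabin automaton. It knows a lower bound $p$ on the transition probabilities. It knows no bound on the number of states, and it cannot restart or steer the run. We require *soundness*: for every $\delta$, the probability of ever emitting a wrong verdict with confidence at least $1/\delta$ is at most $\delta$.

**Verdict and confidence.** The monitor stores the current state, waits until it recurs, and then replaces it by the *next* state of the run. If a wait exceeds a timeout $T$, it doubles $T$. After $2T$ successful waits in a row it casts a vote, based on the acceptance condition. The verdict is the majority vote. If the majority has $V$ votes, then
$$2^{\lfloor pV/12\rfloor}/T$$
is a sound confidence (Theorem 1). The reason is that the stored states themselves form a run of the chain. A run that has not explored a complete BSCC has probability of order $p$ of meeting a state that does not recur in time.

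**Time and memory.** Let $n$ and $H$ be the size and hitting time of the BSCC that is reached. Throughout, $\tilde O$ hides factors polylogarithmic in $H$, $1/p$ and $\log(1/\delta)$. We prove the following bounds on the expected time to reach confidence $1/\delta\ge16$.

- With $k\geq1$ stored states, $O(t_0)+\tilde O\big((1+n/k)\,Hp^{-1}\log(1/\delta)\big)$ steps suffice, for every formula and every chain (Theorem 2). The monitor knows none of $t_0$, $n$ and $H$.
- For $\mathbf{GF}P$ and $p\le1/2$, a sound monitor that compares the current state with $k$ stored ones needs $\Omega\big((n/k)\,Hp^{-1}\log(1/\delta)\big)$ steps on a cycle, whatever other memory it has (Theorem 3).
- For $\mathbf{GF}P$ and $p\le1/4$, there are chains on which every sound monitor with $b$ bits of memory needs $\Omega\big((1+n/b)\,H\log(1/\delta)/\log^4n\big)$ steps (Theorem 4). So hashing does not avoid the trade-off.

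**Related work.** Daca, Henzinger, Křetínský and Petrov [8] introduced the detection of BSCCs from a single run when only $p$ is known. Our notion of soundness is their kind of error guarantee, required for all $\delta$ at once. We also use their observation that an unseen exit is taken with probability at least $p$ at each visit to its source. Their procedure, the restarting controllers of [11] and the monitors of [9] all store the candidate component. Esparza and Grande [10] restart systems using logarithmic memory, but attach no confidence to a given run. If the number of states is known, one can stop after a precomputed, exponentially large number of steps [6]. We know of no earlier sound monitor that stores a bounded number of states without such extra knowledge.

Ferrère, Henzinger and Kragl [12] monitor frequency properties with a fixed number of counters. They assume a strongly connected chain and prove convergence in the limit. For deterministic systems, Brent's algorithm [7] detects a cycle with one stored state and a doubling timeout, and our monitor can be seen as a stochastic counterpart. Braverman [5] checks in logarithmic space that a walk covers an undirected graph, by replaying the walk and querying neighbours. Return times and intersections of random walks are used to estimate graph parameters in [4, 3].

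The factor 2 in the proof of Lemma 2 is an instance of a known decoupling inequality for tangent sequences [13]. The proof of Theorem 4 follows the scheme of Shamir's hide-and-seek lower bound [16].

## 2 Preliminaries and setting of the paper

We write $\log$ for the binary logarithm. All constants hidden by $O$ and $\Omega$ are absolute.

**Markov chains.** All chains are finite, with states drawn from a countable universe. A *transition* is a pair of states with positive transition probability. A set of states is *closed* if no transition leaves it, and a *BSCC* if it is also strongly connected. Almost every run $X_0X_1\cdots$ enters a BSCC and visits each of its states infinitely often [1]. The *hitting time* of a BSCC $B$ with $n$ states is
$$H=\max_{u,v\in B}\mathbb E_u\big[\min\{t\ge1: X_t=v\}\big].$$
The mean return time of a state is the inverse of its stationary probability [14], so $n\le H$.

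**Properties and products.** Atomic propositions are sets of states. Every LTL formula $\varphi$ has a deterministic Rabin automaton (DRA). The product of the DRA with a chain is a chain with the same transition probabilities [1]. A set of product states is *good* if, for some Rabin pair $(F,G)$, the automaton components of its elements meet $F$ and avoid $G$. A run satisfies $\varphi$ iff the set of product states it visits infinitely often is good.

**Monitors.** A monitor reads a run of the product and may toss coins. After reading $X_t$ it emits a verdict $v_t\in\{\mathsf{true},\mathsf{false}\}$ and a confidence $\gamma_t\ge0$. The verdict is *wrong* if it differs from the truth value of $\varphi$ on the whole run. We let $\tau_\delta$ be the first $t$ with $\gamma_t\ge1/\delta$.

**Setting of the paper.** We fix $\varphi$, a DRA for it, and $p\in(0,1]$. The chain under scrutiny is any finite chain whose transitions have probability at least $p$.

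**Definition 1.** A monitor is *sound* if, for every such chain and every $\delta\in(0,1)$,
$$\Pr(\exists t:\ \gamma_t\ge1/\delta\text{ and }v_t\text{ is wrong})\le\delta .$$
It is *complete* if $\gamma_t\to\infty$ almost surely on every such chain.

Letting $\delta\to0$ shows that a sound and complete monitor almost surely emits only finitely many wrong verdicts.

**Definition 2.** A *$k$-register monitor* has $k$ registers, each empty or holding a product state. At time $t$ it learns only the automaton component of $X_t$, the atomic propositions that hold in $X_t$, and which registers contain $X_t$. It may then clear registers or copy $X_t$ into them. Its other memory is unrestricted.

In examples and lower bounds, $\varphi$ is any of $\mathbf GP$, $\mathbf{FG}P$ and $\mathbf{GF}P$, where $P$ is infinite. All states lie in $P$, except for an absorbing state $\bot\notin P$. We use a two-state DRA that stays in its initial state while it reads $P$, so the product can be identified with the chain until $\bot$ is reached. A run satisfies $\varphi$ iff it avoids $\bot$.

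**Remark 1.** The score of [9] is a likelihood ratio, and is not sound in the sense of Definition 1. Take a long path to $\bot$ in which every state has a self-loop of probability $1/2$. With high probability some loop is taken many times in a row, which gives $\mathsf{true}$ a high score. Our monitor computes a different quantity.

**Example 1 (Running example).** The *ladder* has states $a_0,\dots,a_h$ and $a_{h+1}=\bot$. From $a_i$, $i\le h$, it moves to $a_{i+1}$ or to $a_0$, each with probability $1/2$. Almost every run violates $\varphi$. Yet a monitor holding $a_0$ sees it return about $2^{h+1}$ times, after about two steps on average.

## 3 Computing a vote

The monitor works in rounds, each of which ends with a vote or an alarm. Section 3.1 identifies the event that a round looks for. Section 3.2 shows how to detect it with few registers.

### 3.1 Lost positions

Fix an integer $T\ge1$. Let $Y=Y_0Y_1\cdots$ be a run of the product from an arbitrary state $r$.

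**Definition 3.** The *window* of $Y$ is $W=\{Y_0,\dots,Y_T\}$. A position $i$ is *lost* if $Y_i\notin\{Y_{i+1},\dots,Y_{i+T}\}$. We let $\mathit{Lost}$ be the event that some position $i<2T$ is lost.

**Lemma 1.** $\Pr(\mathit{Lost})\ge\frac p3\,\Pr(W\text{ is not a BSCC})$.

*Proof.* Let $W^+=W\cup\{Y_{T+1}\}$. Let $Y'$ be an independent run from $r$, with corresponding sets $W'$ and $W'^+$.

**Claim 1.** If $W$ is closed but not a BSCC, then $\mathit{Lost}$ holds.

If $r$ were reachable from $Y_T$, then $W$ would be strongly connected, and so a BSCC. Hence $r$ does not occur from position $T$ on, and its last occurrence is lost.

**Claim 2.** $p\Pr(W\text{ is not closed})\le2\Pr(W^+\not\subseteq W')$.

Condition on $Y$, and suppose that $(u,v)$ is a transition with $u\in W$ and $v\notin W$. With probability at least $p$, either $u\notin W'$, or $Y'$ visits $u$ by time $T$ and its first visit is followed by $v$. In the first case $W^+\not\subseteq W'$, and in the second $W'^+\not\subseteq W$. By symmetry these two events have the same unconditional probability.

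**Claim 3.** $\Pr(W^+\not\subseteq W')\le\Pr(\mathit{Lost})$.

Let $\sigma$ be the first position after $T$ with $Y_\sigma=r$. We realize $Y'$ as $Y_\sigma Y_{\sigma+1}\cdots$ if $\sigma\le2T$, and as a fresh run otherwise. By the strong Markov property, $Y'$ is a run from $r$ independent of $Y_0\cdots Y_{T+1}$. So the law of $(W^+,W')$ is unchanged.

If $\sigma>2T$, then the last occurrence of $r$ in $[0,T]$ is lost. If $\sigma\le2T$ and $u\in W^+\setminus W'$, then $u$ occurs before $\sigma$ but not in $[\sigma,\sigma+T]$. So its last occurrence before $\sigma$ is lost.

Together, the claims give $\Pr(W\text{ is not a BSCC})\le(1+2/p)\Pr(\mathit{Lost})\le(3/p)\Pr(\mathit{Lost})$. ∎

### 3.2 Rounds

A monitor that is waiting for one state cannot test the positions that pass by in the meantime. We therefore do not count these steps as positions.

**Definition 4.** A *round* has a timeout $T$ and a sampling rate $\alpha\in(0,1]$. It uses one *main* register and $k-1$ *spare* registers, all initially empty. For $i=0,\dots,3T-1$ it calls the current state $Y_i$ and proceeds as follows.

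1. If a spare register holds $Y_i$, clear it. Then, if a spare register filled at position $i-T$ has not been cleared since, raise an *alarm*.
2. If $i<2T$, *select* position $i$ with probability $\alpha$.
   - If $i$ is selected and some spare register is empty, store $Y_i$ there.
   - If $i$ is selected and no spare register is empty, *pause*: store $Y_i$ in the main register and read on until $Y_i$ recurs. If it does not recur within $T$ steps, raise an alarm. States read during a pause have no other effect.
3. Read the next state.

An alarm ends the round at once. A round without an alarm *votes* $\mathsf{true}$ if $W=\{Y_0,\dots,Y_T\}$ is good, and $\mathsf{false}$ otherwise.

The vote can be computed with two bits per Rabin pair. For $k=1$ and $\alpha=1$, the round is deterministic and pauses at every position $i<2T$.

**Example 2.** Let $k=\alpha=1$ and $T=4$, and suppose that the ladder produces
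$$a_0\,(a_1a_0)\ a_1\,(a_2a_0a_1)\ a_2\,(a_0a_0a_1a_0).$$
The brackets mark the pauses, so $Y_0Y_1Y_2=a_0a_1a_2$. The third pause raises an alarm. The register has climbed to a state that is too rare for the current timeout.

To analyse a round that starts in $r$, we generate it from three independent sources:

- a run $Y$ from $r$;
- the selection coins;
- a run $Z^{i,u}$ from $u$, for each position $i$ and each state $u$.

The round reads $Y$, except that during a pause at $i$ it reads $Z^{i,Y_i}$. A pause without an alarm ends in the state where it began. So, given the past, each state read is a correctly distributed successor of the previous one, and this construction has the law of the actual round.

Let $I$ be the set of positions at which the round would pause if alarms were ignored and expired spare registers were cleared. Whether $i\in I$ depends only on $Y_0,\dots,Y_i$ and the coins up to $i$. Say that $i$ *fails* if $Z^{i,Y_i}$ does not return to $Y_i$ within $T$ steps. We use two facts.

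- **(A)** There is an alarm iff some $i\in I$ fails or some selected $i\notin I$ is lost.
- **(B)** Given $Y_0,\dots,Y_i$, the coins, and all $Z^{j,u}$ with $j<i$, the events "$i$ fails" and "$i$ is lost" have the same probability. Both equal the probability that a run from $Y_i$ does not return within $T$ steps.

**Lemma 2.** For every starting state and all $k,T,\alpha$,
$$\Pr(\text{alarm})\ge\frac{p\alpha}6\Pr(W\text{ is not a BSCC}).$$

*Proof.* Let $A$ be the event that some selected position is lost. The coins are independent of $Y$, so $\Pr(A)\ge\alpha\Pr(\mathit{Lost})$.

Let $E_i$ be the event that $i\in I$ and no earlier element of $I$ fails. If $A$ occurs without an alarm, then by (A) some lost position $i$ satisfies $E_i$. By (B),
$$\Pr(A,\ \text{no alarm})\le\sum_i\Pr(E_i,\ i\text{ is lost})=\sum_i\Pr(E_i,\ i\text{ fails})\le\Pr(\text{alarm}).$$
The last step holds because the events in the second sum are disjoint and each implies an alarm. Hence $\Pr(A)\le2\Pr(\text{alarm})$, and Lemma 1 finishes the proof. ∎

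## 4 Computing the verdict and the confidence

Lemma 2 shows that unfounded votes cannot accumulate without alarms. So we reward votes and penalize alarms.

**Definition 5.** Let $\varepsilon=p\alpha/12$. The monitor $\mathsf{Basic}(k,\alpha)$ starts with $T=1$, executes one round after another, and doubles $T$ after each alarm. Its verdict is the value with more votes, with ties broken arbitrarily. If this value has $V$ votes, the confidence is
$$\gamma=2^{\lfloor\varepsilon V\rfloor}/T .$$

**Theorem 1.** For every $k\ge1$ and $\alpha\in(0,1]$, the monitor $\mathsf{Basic}(k,\alpha)$ is sound. This remains true if it is started at any fixed time of the run.

*Proof.* Call a round *misleading* if it votes and its window is not a BSCC. Suppose that the first $j$ rounds include $M_j$ misleading ones and $A_j$ alarms, and put
$$N_j=(1+\varepsilon)^{M_j}\,2^{-A_j}.$$
Given the first $j$ rounds, the expectation of $N_{j+1}/N_j$ is
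$$1+\varepsilon\Pr(\text{misleading})-\tfrac12\Pr(\text{alarm}),$$
which is at most 1 by Lemma 2. So $(N_j)$ is a nonnegative supermartingale with $N_0=1$. By Ville's inequality [17], such a process ever reaches $1/\delta$ with probability at most $\delta$.

If a round votes and is not misleading, then its window is a BSCC that the run has entered. Almost surely, all such votes are correct. So if the verdict after $j$ rounds is wrong, then $V\le M_j$. Since $T=2^{A_j}$ and $2^\varepsilon\le1+\varepsilon$, this gives $\gamma\le N_j$. ∎

## 5 Complexity

We first bound the time needed by $\mathsf{Basic}$ when it starts inside a BSCC. Then we deal with the initial part of the run and with the choice of $\alpha$. Fix a BSCC $B$ of the product with $n$ states and hitting time $H$, and put
$$\beta=1+\frac{(\alpha n)^k}{(k-1)!},\qquad D(x)=\frac Hp\,x\,\log\frac{2nx}p\quad(x\ge1).$$

**Lemma 3.** Consider a round that starts in $B$.

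1. If $T$ is even, then $\Pr(\text{alarm})\le5\alpha n\,2^{-\lfloor T/(4H)\rfloor}$.
2. The expected number of steps of the round is at most $3T\beta$.

*Proof.* (1) By (A), (B) and the union bound,
$$\Pr(\text{alarm})\le\sum_{i<2T}\Pr(i\text{ is selected and lost})=\alpha\sum_{i<2T}\Pr(i\text{ is lost}).$$
If $i<2T$ is lost, then $Y_i$ is absent from the block of positions $(jT/2,(j+1)T/2]$, where $j=\lceil2i/T\rceil\in\{0,\dots,4\}$. Lost positions carrying the same state are more than $T$ apart, so distinct lost positions give distinct pairs $(Y_i,j)$.

By Markov's inequality, from anywhere in $B$ a given state is missed during the next $\lfloor2H\rfloor$ steps with probability at most $1/2$. So it is absent from a given block with probability at most $2^{-\lfloor T/(4H)\rfloor}$. Summing over the $5n$ pairs gives the bound.

(2) A spare register that is occupied at position $i$ was filled at the most recent occurrence of its state. Given $Y$, there are at most $n$ such positions. For $i\in I$, both $i$ and $k-1$ of these positions must be selected. Hence
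$$\Pr(i\in I\mid Y)\le\alpha^k\binom n{k-1}\le\frac{\beta-1}n .$$

Let $g(u)$ be the expectation of the return time of $u$ truncated at $T$. The expected total length of the pauses is at most $\frac{\beta-1}n\,\mathbb E\sum_{i<2T}g(Y_i)$.

Let $d_i$ be the distance from $i$ to the next occurrence of $Y_i$ in $Y$, truncated at $T$. By the Markov property, $\mathbb E\,g(Y_i)=\mathbb E\,d_i$. For each state $u$, the intervals $(i,i+d_i]$ with $Y_i=u$ and $i<2T$ are disjoint subsets of $(0,3T]$. So $\sum_{i<2T}d_i\le3Tn$. Adding the at most $3T$ steps outside pauses gives $3T\beta$. ∎

**Proposition 1.** There is an absolute constant $C$ with the following property. If $\mathsf{Basic}(k,\alpha)$ starts in $B$ and $x\ge\log(2H/p)$, then with probability at least $3/4$ its confidence reaches $2^x$ within $C\beta D(x)/\alpha$ steps.

*Proof.* Let $y=\log(2nx/p)$. Since $n\le H$, we have $1\le y\le2x$. Let $T^*$ be the least power of two that is at least $64Hy$. Then $\log T^*\le7+2x\le9x$. Let $R=\lceil24x/\varepsilon\rceil\le300x/(p\alpha)$, and consider the first $R$ rounds.

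By Lemma 3(1), the probability that one of them has timeout $T^*$ and raises an alarm is at most
$$5R\alpha n\,2^{-15y}\le750\cdot2^{-14y}<1/8 .$$
By Lemma 3(2) and Markov's inequality, those with timeout at most $T^*$ take more than $24RT^*\beta$ steps in total with probability at most $1/8$.

Suppose that neither event occurs. Then the timeout never exceeds $T^*$, so there are at most $9x$ alarms. The $R$ rounds end within $24RT^*\beta=O(\beta D(x)/\alpha)$ steps. At that point
$$\log\gamma\ge\varepsilon(R-9x)/2-1-9x\ge x .\qquad∎$$

Two problems remain. A long transient phase can inflate $T$, and the best sampling rate depends on the unknown $n$. Restarting the monitor solves both. The run itself is never restarted.

**Definition 6.** The monitor $\mathsf{Mon}_k$ works in *stages* $s=1,2,\dots$. Stage $s$ consists of *trials* $j=1,\dots,s$, except that for $k=1$ only trial 1 is executed. Trial $j$ runs a fresh copy of $\mathsf{Basic}(k,2^{1-j})$ for $\lfloor2^s/j^2\rfloor$ steps and divides its confidences by $4^s$. At all times $\mathsf{Mon}_k$ emits the largest such confidence so far, together with the verdict that accompanied it.

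**Theorem 2.** For every $k\ge1$, $\mathsf{Mon}_k$ is a sound and complete $k$-register monitor, and $\mathsf{Mon}_1$ is deterministic. Moreover:

1. At time $t\geq2$, its other memory consists of $O(k)$ counters of $O(\log t)$ bits and two bits per Rabin pair.
2. Condition on the history up to the time $t_0$ at which the run enters a BSCC $B$, and let $\Lambda=\log\frac{2H}{p\delta}$. Then
$$\mathbb E[\tau_\delta]=O\Big(t_0+\kappa\,\frac Hp\,\Lambda\log\frac{2n\Lambda}p\Big),\qquad
\kappa=\begin{cases}n&\text{if }k=1,\\ (1+n/k)\log^2(2+n/k)&\text{if }k\ge2.\end{cases}$$

*Proof.* By Theorem 1, a trial of stage $s$ gives a wrong verdict a scaled confidence of at least $1/\delta$ with probability at most $\delta4^{-s}$. Soundness follows from $\sum_ss4^{-s}<1$.

For (1), the monitor keeps one position per spare register and a fixed number of further integers, among them the logarithm of the best confidence. An alarm with timeout $T$ takes at least $T$ steps, so all these integers are $O(t)$ in absolute value.

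For (2), we choose a trial $j$ and put $\alpha=2^{1-j}$.

- If $k=1$, take $j=1$. Then $\beta=n+1$.
- If $k\ge2$, take the least $j\geq1$ with $\alpha\le k/(6n)$. Since $k!\ge(k/e)^k$, we get $\beta\le1+k(e/6)^k\le2$.

In both cases $j^2\beta/\alpha=O(\kappa)$. Call stage $s$ *long* if $s\ge j$ and
$$\lfloor2^s/j^2\rfloor\ge C\beta D(\Lambda+2s)/\alpha .$$
Write $s=\log(\kappa D(\Lambda))+d$ with $d\ge0$. Since $\log(\kappa D(\Lambda))=O(\Lambda)$, we have $\Lambda+2s=O((1+d)\Lambda)$. Therefore $D(\Lambda+2s)=O((1+d)^2D(\Lambda))$. Also $2^j=O(\kappa)$. So the stage is long whenever $d$ exceeds an absolute constant.

Stage $s$ starts no earlier than time $2^s-2$ and ends by time $2^{s+2}$. Hence there is an $s_1$ with $2^{s_1}=O(t_0+\kappa D(\Lambda))$ such that all stages $s\ge s_1$ are long and start in $B$. By Proposition 1, each of them reaches confidence $2^{\Lambda+2s}/4^s\ge1/\delta$ with conditional probability at least $3/4$. Thus
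$$\mathbb E[\tau_\delta]\le\sum_{i\ge0}4^{-i}\,2^{s_1+i+2}=O(2^{s_1}).$$

Finally, the confidence never decreases and every $\tau_\delta$ is almost surely finite. So the monitor is complete. ∎

## 6 Lower bounds

In this section $\varphi$ is $\mathbf GP$, $\mathbf{FG}P$ or $\mathbf{GF}P$. Given $\delta$, a monitor *accepts* when it emits $\mathsf{true}$ with confidence at least $1/\delta$. A chain is *doomed* if it reaches $\bot$ almost surely. On a doomed chain, a sound monitor accepts with probability at most $\delta$.

On a chain without $\bot$, and for $\delta\le1/4$, a sound monitor accepts by time $4\,\mathbb E[\tau_\delta]$ with probability at least $1/2$. So Theorems 3 and 4 also bound $\mathbb E[\tau_\delta]$. We begin with two elementary observations: one register is necessary, and so is time of order $H$.

**Proposition 2.** Let $\delta=1/4$.

1. No 0-register monitor is sound and complete.
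2. Let $B$ be a strongly connected chain without $\bot$. If a sound monitor accepts by time $t$ with probability at least $3/4$ from every initial state of $B$, then $H\le2t+1$.

*Proof.* (1) On a single state of $P$ with a self-loop, such a monitor accepts by some time $t$ with probability at least $1/2$. Up to time $t$, it makes the same observations on a path of $t+1$ states leading to $\bot$, which is doomed.

(2) Redirecting all transitions of a state $v$ to $\bot$ gives a doomed chain. So the monitor accepts before visiting $v$ with probability at most $1/4$. Hence, from every state, $v$ is visited by time $t$ with probability at least $1/2$. The expected time to reach $v$ is then at most $2t$, and its expected return time is at most $2t+1$. ∎

### 6.1 Monitors with few registers

Let $C_n$ be the deterministic cycle $c_0\to\dots\to c_{n-1}\to c_0$, started in $c_0$. Its hitting time is $n$.

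**Theorem 3.** Let $p\le1/2$, $\delta\le1/4$, $n\ge2$ and $k\ge1$. If a sound $k$-register monitor accepts on $C_n$ by time $t$ with probability at least $1/2$, then
$$t\ge\frac{n^2\log(1/\delta)}{120\,kp}.$$

*Proof.* We have $t\ge n$, since otherwise the monitor behaves identically on the path $c_0\cdots c_{n-1}\bot$. Divide time into *laps* of $n$ steps. The times $0,\dots,t$ lie within $N\le2t/n$ laps.

Let $m=\lfloor n/2\rfloor$. For $0\le j<m$ we build a doomed chain $C^j$ by adding *twins* $c'_{j+1},\dots,c'_{j+m}$. Each transition of the path
$$c_j\to c'_{j+1}\to\dots\to c'_{j+m}\to\bot$$
has probability $p$. With probability $1-p$, the state of index $i$ on this path moves to $c_{(i+1)\bmod n}$ instead.

Fix the coins of the monitor, so that its behaviour on $C_n$ is deterministic. Call an index $i$ *watched* in a lap if, on $C_n$, some register holds $c_i$ at the beginning or at the end of that lap. Each lap has at most $2k$ watched indices.

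**Claim.** Suppose that in each of the $N$ laps a run of $C^j$ avoids $\bot$ and the twins of the watched indices. Then the monitor makes the same observations as on $C_n$.

We argue by induction on time. Consider a register written at time $t_1$ and compared at time $t_2>t_1$. If $t_1\not\equiv t_2\pmod n$, the comparison is negative in both runs. If $t_1\equiv t_2\equiv i$, then the two times lie in different laps, and $i$ is watched in both. So both runs are in $c_i$ at both times, and the comparison is positive in both. This proves the claim.

Let $x_{j,\ell}$ be the least $x\in\{1,\dots,m\}$ such that $j+x$ is watched in lap $\ell$, or $m+1$ if there is none. Since $1-y\ge4^{-y}$ for $0\le y\le1/2$, the hypothesis of the claim holds with probability at least
$$\prod_\ell(1-p^{x_{j,\ell}})\ge4^{-\sum_\ell p^{x_{j,\ell}}}.$$
For each lap,
$$\sum_jp^{x_{j,\ell}}\le2k\sum_{x\ge1}p^x+mp^{m+1}\le5kp .$$
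By convexity, the hypothesis holds with probability at least $4^{-5kpN/m}$ on average over $j$.

Now average over the coins too. Every $C^j$ is doomed, so $\delta\ge\frac12\,4^{-5kpN/m}$. Since $\delta\le1/4$, this gives $N\ge m\log(1/\delta)/(20kp)$. The theorem follows from $m\ge n/3$ and $t\ge Nn/2$. ∎

For $k\le n$, this matches Theorem 2 up to polylogarithmic factors, simultaneously in $n$, $k$, $p$ and $\delta$.

### 6.2 Monitors with few bits

The twins above would be exposed by a monitor that hashes the states of each lap. We now allow arbitrary operations on states. Everything the monitor retains between steps, including any clock, is a bit string. The next string and the output are arbitrary randomized functions of the current string and the state read.

**Definition 7.** Let $m\ge2$ and $w=\lceil\log m\rceil+1$, and let $d$ be an integer with $d\le mw\le2^d$. The chain $B_{m,d}$ has *corridor* states $(j,x)$ for $1\le j\le m$ and $1\le x\le w$, and *delay* states $e_0,\dots,e_{d-1}$. It starts in $(1,1)$. The *exit* of corridor $j$ is $(j+1,1)$ if $j<m$, and $e_0$ if $j=m$.

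- From $(j,x)$ with $x<w$, the chain moves to $(j,x+1)$ or $(j,x-1)$, each with probability $1/2$. Here $(j,0)$ denotes the exit.
- From $(j,w)$ it moves to the exit.
- From $e_i$ it moves to $e_{i+1}$ or $e_0$, each with probability $1/2$. Here $e_d$ denotes $(1,1)$.

The transition from $e_{d-1}$ to $(1,1)$ completes a *lap*.

The chain is strongly connected and has $n=mw+d\le2mw$ states. We use the gambler's ruin formulas [14]. A passage through a corridor takes at most $w$ expected steps, and visits each state of the corridor with probability at least $1/w$. From any state of a corridor, the exit is reached in at most $w^2/2$ expected steps.

Since $w\le m$, the current lap is completed from any state in at most $w^2/2+mw+2^{d+1}\le2^{d+2}$ expected steps. By Wald's identity,
$$H\le(w+1)2^{d+2}\le8w\,2^d.\tag{1}$$
Also $H\ge2^d$. So, as $d$ varies, $H$ ranges from nearly linear to exponential in $n$.

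**Theorem 4.** Let $p\le1/4$, $\delta\le1/16$ and $b\ge1$. Suppose that, with probability at least $1/2$, a sound monitor accepts on $B_{m,d}$ by time $t$ without having used more than $b$ bits. Then
$$t=\Omega\Big(\Big(1+\frac nb\Big)\frac{H\log(1/\delta)}{\log^4n}\Big).$$

The proof compares $B_{m,d}$ with doomed chains $B^1,\dots,B^m$. The chain $B^j$ differs only in corridor $j$. There it moves up with probability $1/4$ and down with probability $3/4$. From $(j,w)$ it moves to $\bot$ or to the exit, each with probability $1/2$. A passage through this corridor ends in $\bot$ with probability
$$\eta=1/(3^w-1)\le\min(1/8,\,1/m).$$

Let $\mu$ be the law of a passage $z$ through a corridor of $B_{m,d}$, and let $|z|$ be its number of steps. Let $f(z)$ be the probability of $z$ in the modified corridor, divided by $\mu(z)$. A down-step contributes a factor $3/2$ to $f$, and any other step contributes $1/2$. A passage has at most one more down-step than up-steps. Hence
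$$2^{-|z|}\le f(z)\le3/2,\qquad\mathbb E_\mu f=1-\eta .$$

We use standard inequalities of information theory [15], with divergences in nats.

**Lemma 4.** Let $\nu$ be a law on passages, let $K=\mathrm{KL}(\nu\|\mu)$, and let $\lambda=\mathbb E_\nu f$. Then
$$\lambda-1-\ln\lambda\le36w^2K+2\eta^2 .$$

*Proof.* By Pinsker's inequality, $\nu$ and $\mu$ have total variation distance at most $\sqrt{K/2}$. So $|\lambda-1+\eta|\le\frac32\sqrt{K/2}$. If $\lambda\ge1/2$, then
$$\lambda-1-\ln\lambda\le(\lambda-1)^2\le\tfrac94K+2\eta^2.$$

If $\lambda<1/2$, the same estimate forces $K>1/8$. Repeated use of Markov's inequality gives $\mu(|z|>iw^2)\le2^{-i}$, and so
$$\mathbb E_\mu e^{|z|/(4w^2)}\le\sum_{i\ge1}2^{-i}e^{i/4}\le e.$$
The Donsker–Varadhan inequality $\mathbb E_\nu g\le K+\ln\mathbb E_\mu e^g$ now yields $\mathbb E_\nu|z|\le4w^2(K+1)\le36w^2K$. By Jensen's inequality,
$$\lambda-1-\ln\lambda\le\mathbb E_\nu[-\ln f]\le\mathbb E_\nu|z|\le36w^2K.\qquad∎$$

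*Proof of Theorem 4.* Completing a lap at a given time requires $d$ consecutive steps up the delay states. So the expected number of laps completed by time $t$ is at most $t2^{-d}$.

If $t<2^{d-2}$, then with probability at least $1/4$ the monitor accepts before completing a lap. It then does the same on the doomed chain in which the lap-completing transition leads to $\bot$, a contradiction. Hence $t\ge2^{d-2}$, and
$$N:=\lceil8t2^{-d}\rceil\le12\,t2^{-d}.$$

Send the monitor to an absorbing configuration when it accepts, and to a second absorbing configuration if it first exceeds $b$ bits. It now has at most $2^{b+2}$ configurations. Let $S_\ell$ be its configuration after $\ell$ laps, where $S_0$ is the configuration after reading the initial state. By Markov's inequality, $N$ laps are completed by time $t$ with probability at most $1/8$. So on $B_{m,d}$, the configuration $S_N$ is accepting with probability at least $3/8$.

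On $B_{m,d}$ the sequence $(S_\ell)$ is a Markov chain, say with kernel $\Pi$. Let $z_1,\dots,z_m$ be the passages of a lap, and define
$$\lambda_j(s,s')=\mathbb E\big[f(z_j)\ \big|\ \text{the lap takes the monitor from }s\text{ to }s'\big].$$
On $B^j$, the probability of completing a lap and moving from $s$ to $s'$ is $\Pi(s,s')\lambda_j(s,s')$.

**Claim.** For every $s$, with $s'$ drawn from $\Pi(s,\cdot)$,
$$\frac1m\sum_j\mathbb E[-\ln\lambda_j(s,s')]\le\Delta:=\min\Big(\frac{110\,w^2b}m,\ w\Big).$$

The passages are independent. So their mutual informations with $s'$ satisfy
$$\sum_j\mathrm I(z_j;s')\le\mathrm I(z_1,\dots,z_m;s')\le(b+2)\ln2\le3b .$$
Apply Lemma 4 to the conditional law of $z_j$ given $s'$, whose expected divergence from $\mu$ is $\mathrm I(z_j;s')$. Since $\mathbb E\lambda_j=1-\eta$, we obtain
$$\sum_j\mathbb E[-\ln\lambda_j]\le108\,w^2b+m(2\eta^2+\eta)\le110\,w^2b .$$
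Jensen's inequality also gives $\mathbb E[-\ln\lambda_j]\le\mathbb E_\mu|z|\le w$. This proves the claim.

Let $\mathbb P$ be the law of $(S_0,\dots,S_N)$ on $B_{m,d}$. Let $\mathbb Q_j$ be the corresponding sub-probability measure on $B^j$, restricted to runs that complete $N$ laps. The ratio $\mathbb Q_j/\mathbb P$ is $\prod_\ell\lambda_j(S_{\ell-1},S_\ell)$. By the claim, some $j$ satisfies $\mathbb E_{\mathbb P}\ln(\mathbb P/\mathbb Q_j)\le N\Delta$.

The event that $S_N$ is accepting has $\mathbb P$-measure at least $3/8$ and $\mathbb Q_j$-measure at most $\delta$. The log-sum inequality, applied to this event and its complement, gives
$$N\Delta\ge\tfrac38\ln(1/\delta)-\ln2\ge\tfrac18\ln(1/\delta).$$
So $t\ge2^d\ln(1/\delta)/(96\Delta)$. The theorem follows from (1), $m\ge n/(2w)$ and $w=O(\log n)$. ∎

**Remark 2.** Suppose that states have names of $O(\log n)$ bits. Then $\mathsf{Mon}_k$ uses $O(k\log t)$ bits up to any time $t\ge n$. Fix $p\le1/4$, and let $b$ exceed a sufficiently large multiple of $\log H+\log\log(1/\delta)$. Taking $k$ as large as $b$ allows, Theorems 2 and 4 agree up to a factor polynomial in $\log H$ and $\log\log(1/\delta)$.

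## 7 Conclusion

Given a lower bound on the transition probabilities of a finite chain, a sound LTL monitor need not store the component about which it becomes confident. One register is necessary and sufficient. With $k$ registers, the time to confidence carries a factor of about $1+n/k$, which is unavoidable in the worst case.

Our trade-off lower bounds concern particular families of chains, and we have not determined the best time for each individual chain. Two further questions are whether the logarithmic gaps can be closed, and whether the speed-up for $k\ge2$ can be obtained without randomization.
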